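\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}

\title{A Sharp Efficiency Bound for Learning from the Barycenter\\ in Proportionally Fair Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the association algorithm of Coucheney, Touati and Gaujal, each mobile starts from the uniform distribution on its cells and reinforces a cell according to its marginal contribution to the welfare. They asked whether this initial point, the barycenter, leads to a global optimum. The answer is no in general. We determine how much can be lost when rates are scheduled in a proportionally fair way on an arbitrary convex capacity region.

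With at most $k$ choices per user, the replicator dynamics started at the barycenter reaches a geometric mean throughput within a factor $k\,e^{1-1/k}$ of the optimum, even if the optimum may use multi-homing. This constant is exact for every $k$. In the same class of games, with $N$ users and two choices each, strict Nash equilibria can lose a factor $N/2$. Assuming the Unique Games Conjecture, it is NP-hard to guarantee any factor below $k$.

The stochastic algorithm, with a small constant step and a suitable constant added to the utilities, converges almost surely to a pure allocation. Its expected log-throughput meets the same bound up to an arbitrarily small error. For bounded neighborhoods and utility ranges, the step size and the number of iterations needed to meet the bound do not depend on the size of the network. For $\alpha$-fairness with $\alpha>1$, the loss from the barycenter is unbounded.
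\end{abstract}

\noindent\textbf{Keywords:} Allocation Games, Proportional Fairness, Replicator Dynamics, Equilibrium Selection, Price of Anarchy, Distributed Algorithms.

\section{Introduction}

A mobile that is covered by several cells has to choose one of them, and its choice changes the rates of other mobiles. Coucheney, Touati and Gaujal~\cite{ctg} proposed to let the mobiles learn this choice. A station tells each of its users her \emph{repercussion utility}, that is, her marginal contribution to the welfare of the cell. The user then moves her probability vector towards that cell by a proportional amount. The game has the total welfare as a potential, and the mean motion of the algorithm is the replicator dynamics, which increases this potential.

The potential may have many local maxima. For this reason, \cite{ctg} asks whether the natural initial point, where every user is uniform on her choices, lies in the basin of attraction of the global maximum. This is shown there for two users with two choices, and refuted for three users and for three choices. The simulations of \cite{ctg} nevertheless give good allocations, but no guarantee is proved.

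In this paper we give such a guarantee for proportional fairness. We assume that, once the users have chosen, the network schedules them in a proportionally fair way on a convex capacity region. The region is otherwise arbitrary, so that technologies with simultaneous transmissions or coordinated cells are included. Efficiency is measured by the geometric mean of the throughputs. There are $N$ users, each with at most $k$ choices, and we set
\[
\kappa_k=k\,e^{1-1/k}.
\]
Our contributions are the following.
\begin{itemize}
\item[-] First, the replicator dynamics started at the barycenter loses at most a factor $\kappa_k$ (Theorem~\ref{thm:main}), and this constant is exact (Theorem~\ref{thm:sharp}). For two choices it is $2\sqrt e\approx3.30$. The comparison is with the best schedule in which users may use all their cells at once.
\item[-] Second, this guarantee comes from the selection made by the dynamics. With two choices, strict equilibria can lose a factor $N/2$. Moreover, every anonymous utility rule that only looks at the users present in a cell has equilibria that lose a factor $\sqrt{N/2}$ (Section~\ref{sec:bad}).
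\item[-] Third, the guarantee passes to the stochastic algorithm of \cite{ctg}, in expected log-throughput and up to an arbitrarily small error, when the step is small and a suitable constant is added to the utilities (Theorem~\ref{thm:algo}). It holds for the pure allocation to which the algorithm converges. For bounded neighborhoods and utility ranges, it already holds after a number of iterations that does not depend on $N$.
\item[-] Last, there is little room for improvement. Under the Unique Games Conjecture, it is NP-hard to guarantee a factor below $k$, even centrally (Theorem~\ref{thm:hard}). Among the $\alpha$-fair criteria, the loss from the barycenter is bounded exactly when $\alpha\le1$ (Theorem~\ref{thm:alpha}).
\end{itemize}

A first family of earlier papers treats association as an optimization problem. For cells that serve one user at a time, the proportionally fair association can be computed in polynomial time~\cite{blr}. For single-path routing, which our model also contains, utility maximization is NP-hard~\cite{wlld}.

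A second family bounds the efficiency of all equilibria at once. The smoothness method~\cite{roughgarden} does so and extends the bounds to no-regret learning. Utilities or taxes can then be designed to optimize these bounds~\cite{pcm,pg}. Such worst-equilibrium bounds cannot give a constant for our games.

The closest works study which equilibria a dynamics selects. Kleinberg, Piliouras and Tardos~\cite{kpt} show that multiplicative updates typically reach pure equilibria in congestion games, which helps when only the mixed equilibria are bad. Panageas and Piliouras~\cite{pp} weight each equilibrium by the volume of its basin, and estimate the resulting \emph{average price of anarchy} in particular coordination and congestion games. Sakos et al.~\cite{sakos} bound it for gradient descent in a class of $2\times2$ games whose price of anarchy is unbounded. Balcan, Blum and Mansour~\cite{bbm} avoid bad equilibria by advertising a good solution to the players. Hirota~\cite{hirota} gives certificates of convergence to a given pure equilibrium. We know of no earlier exact efficiency bound for the replicator dynamics in a class with arbitrarily many players where both the initial point and the strict equilibria can be arbitrarily bad.

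Our proof does not locate any basin. It also does not wait for an equilibrium, which can take exponential time for closely related learning rules~\cite{apps}. It rests on a smoothness inequality with one extra term, the cross-entropy between the optimum and the current mixed strategy. Cross-entropy is a classical Lyapunov function for the replicator dynamics~\cite{weibull}. Here it need not decrease, but if the final welfare were too low it would decrease at a fixed rate forever, which is impossible. The other ingredients are Kelly's characterization of proportional fairness~\cite{kelly} and a bound on externalities due to Cole, Gkatzelis and Goel~\cite{cgg}.

\section{Framework and Model}

This section describes the networks, the objective and the game. Logarithms are natural unless a base is shown.

\subsection{Users, choices and capacity regions}

User $n\in\{1,\dots,N\}$ has a set $\I_n$ of at most $k$ choices. An \emph{allocation} is a vector $s=(s_n)$ with $s_n\in\I_n$. The \emph{capacity region} $\C$ is a set of nonnegative vectors $y=(y_{n,i})$, where $y_{n,i}$ is the rate given to user $n$ through her choice $i$. We assume that $\C$ is compact and convex, that it contains a positive vector, and that it is closed under lowering coordinates.

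Given $s$, the scheduler is \emph{proportionally fair}: it attains
\begin{equation}\label{eq:W}
W(s)=\max_{y\in\C}\ \sum_n\log y_{n,s_n}.
\end{equation}
By strict concavity, the optimal rates $y_{n,s_n}$ are unique. We denote them by $u_n(s)$ and call them the \emph{throughputs}. The same definitions apply to $s_{-n}$, the allocation from which user $n$ is absent.

In a \emph{network of cells}, the choices are cells and $\C$ is a product of one region per cell. The throughput of a user then depends only on the set of users in her cell, so that we obtain an allocation game in the sense of \cite{ctg}. For instance, the region $\{x\ge0:\sum_n x_n/c_n\le1\}$ gives the rate $c_n/j$ to each of $j$ users present. This is the WiMAX model of \cite{ctg}. Our upper bounds do not need the product structure. All our lower bounds use networks of cells.

\subsection{Repercussion utilities and mixed strategies}

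The repercussion utility of user $n$ is
\[
r_n(s)=W(s)-W(s_{-n}).
\]
A mixed strategy $q=(q_n)$ gives each user a probability vector on $\I_n$. The \emph{barycenter} is $q_{n,i}=1/|\I_n|$. With $S_n$ drawn independently from $q_n$, let
\[
F(q)=\E[W(S)],\qquad f_{n,i}(q)=\E[r_n(i,S_{-n})],\qquad \bar f_n(q)=\langle q_n,f_n(q)\rangle .
\]
The function $F$ is multilinear, and $\partial F/\partial q_{n,i}-f_{n,i}$ does not depend on $i$. Thus $F$ is a potential of the game, as observed in \cite{ctg}.

\subsection{Efficiency}

We compare with the best schedule in which each user may combine all her choices:
\begin{equation}\label{eq:opt}
W^*=\max_{y\in\C}\ \sum_n\log\Big(\sum_{i\in\I_n}y_{n,i}\Big).
\end{equation}
Clearly $W^*\ge W(s)$ for all $s$. The \emph{loss} of $q$ is
\[
\Lambda(q)=\frac{W^*-F(q)}N\ \ge0 .
\]
For a pure strategy, $e^{\Lambda(q)}$ is the ratio between the optimal and the actual geometric mean throughput. For a mixed strategy, the geometric mean is also taken over the random allocation.

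\section{Allocation Games with Proportionally Fair Scheduling}

We recall two properties of the scheduler in Section~\ref{sec:sched}, and show in Section~\ref{sec:bad} that equilibria can be very poor. Section~\ref{sec:ineq} proves the inequality behind our main results.

\subsection{Two properties of the scheduler}\label{sec:sched}

The first property is from \cite{kelly}. The second is the bound that underlies the partial allocation mechanism of \cite{cgg}.

\begin{lemma}\label{lem:pf}
For every allocation $s$, every $y\in\C$ and every user $n$,
\begin{gather}
\sum_m\frac{y_{m,s_m}}{u_m(s)}\le N,\label{eq:kelly}\\
0\le\log u_n(s)-r_n(s)\le1.\label{eq:ext}
\end{gather}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:kelly} says that the derivative of the objective of \eqref{eq:W}, at its maximizer and in the direction of $y$, is nonpositive. Next,
\[
\log u_n(s)-r_n(s)=\sum_{m\ne n}\log\frac{u_m(s_{-n})}{u_m(s)} .
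\]
This is nonnegative because the rates $u_m(s)$ remain feasible when $n$ leaves. By $\log x\le x-1$ and \eqref{eq:kelly}, it is at most $N-(N-1)=1$.
\end{proof}

By concavity, \eqref{eq:kelly} for all $y\in\C$ is also sufficient for feasible positive rates to be proportionally fair. It shows as well that a user receives at least $1/N$ of the rate she would have alone with the same choice. In a network of cells, all this holds cell by cell, with $N$ replaced by the number of users present.

\subsection{Inefficient equilibria}\label{sec:bad}

\begin{example}\label{ex:strict}
There are two cells and two classes of $M$ users, each of whom can choose either cell. The region of cell $i$ is defined by
\[
\max_{n\text{ in class }i}x_n+(M+1)\max_{n\text{ not in class }i}x_n\le1 .
\]
If each class $i$ uses cell $i$, all throughputs are $1$. If the classes are exchanged, all throughputs are $1/(M+1)$ and $r_n=-\log(M+1)$. A user who deviates from this second allocation again receives $1/(M+1)$, but she now lowers the rates of $M$ other users. The allocation is therefore a strict Nash equilibrium, and it loses a factor $M+1>N/2$.

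Give each user a third choice, a private cell of very small rate. The equilibrium remains strict, and the potential at the barycenter becomes arbitrarily low. Hence the fact that the potential increases does not rule out this equilibrium.
\end{example}

Other local utilities do not remove the difficulty. Call a utility rule \emph{local} if the utility of a user depends only on the region of her cell restricted to the users present, and on her coordinate in it, up to renaming the users.

\begin{proposition}
There are networks of cells with two choices per user, and with $N$ arbitrarily large, in which one allocation is a Nash equilibrium for every local rule and loses a factor at least $\sqrt{N/2}$ against the best allocation.
\end{proposition}

\begin{proof}
The cells are $0,\dots,M$. For $1\le j\le M$, class $j$ consists of $j$ users, who choose between cells $j$ and $j-1$. The region of cell $j$ is defined by
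\[
\sum_{n\text{ in class }j}x_n+\max_{n\text{ in class }j+1}x_n\le1,
\]
where missing classes are ignored. Put class $j$ in cell $j$ for every $j$. A user of this class sees the standard simplex on $j$ users, both where she is and if she moves to cell $j-1$. This is thus an equilibrium for every local rule. The throughputs sum to $M$, so their geometric mean is at most $M/N\le\sqrt{2/N}$. Putting each class $j$ in cell $j-1$ gives throughput $1$ to everyone.
\end{proof}

\subsection{An entropy inequality}\label{sec:ineq}

In Example~\ref{ex:strict}, the good cell is unattractive because nobody else in the class tries it. We now show that, on average, this is the only way in which the optimal choices can look poor.

Fix a maximizer $y$ in \eqref{eq:opt}. Let $y_n=\sum_iy_{n,i}$ and $p_{n,i}=y_{n,i}/y_n$, so that $p_n$ is the optimal split of the traffic of user $n$. For $q$ with positive entries, define
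\[
Z(q)=-\frac1N\sum_{n,i}p_{n,i}\log q_{n,i}\ \ge0,
\qquad\text{and let}\qquad h(z)=z+1-e^{-z}.
\]
The function $h$ is increasing and concave, with $h'\ge1$ and $h(\log k)=\log\kappa_k$. At the barycenter, $Z=\frac1N\sum_n\log|\I_n|\le\log k$, whatever $p$ is.

\begin{proposition}\label{prop:key}
For every $q$ with positive entries,
\begin{equation}\label{eq:key}
\frac1N\sum_n\langle q_n-p_n,f_n(q)\rangle\ \le\ h(Z(q))-\Lambda(q).
\end{equation}
\end{proposition}

\begin{proof}
Let $\ell_{n,i}=\E[\log u_n(i,S_{-n})]$. Take the expectation of \eqref{eq:kelly} at $s=S$. Since $\E[1/u_n(i,S_{-n})]\ge e^{-\ell_{n,i}}$, we obtain
\[
\sum_{n,i}\frac{p_{n,i}}N\;q_{n,i}\,y_n\,e^{-\ell_{n,i}}\le1 .
\]
The weights $p_{n,i}/N$ sum to one. Concavity of the logarithm gives
\[
-Z(q)+\frac{W^*}N-\frac1N\sum_n\langle p_n,\ell_n\rangle\le0 .
\]
As $\sum_n\langle q_n,\ell_n\rangle=F(q)$, this reads
\begin{equation}\label{eq:keylog}
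\frac1N\sum_n\langle q_n-p_n,\ell_n\rangle\le Z(q)-\Lambda(q).
\end{equation}

By \eqref{eq:ext}, $f_{n,i}=\ell_{n,i}-d_{n,i}$ with $d_{n,i}\in[0,1]$. Therefore
\[
\langle p_n-q_n,d_n\rangle=\sum_{i\ne j}p_{n,i}\,q_{n,j}\,(d_{n,i}-d_{n,j})\le1-\langle p_n,q_n\rangle .
\]
Finally, $\frac1N\sum_n\langle p_n,q_n\rangle\ge e^{-Z(q)}$, again by concavity of the logarithm. Averaging the last display over $n$ and adding \eqref{eq:keylog} proves \eqref{eq:key}.
\end{proof}

\section{Replicator Dynamics and Algorithm}

We bound the loss of the replicator dynamics in Section~\ref{sec:ode} and show that the bound is exact in Section~\ref{sec:sharp}. The stochastic algorithm is treated in Section~\ref{sec:algo}.

\subsection{Efficiency of the replicator dynamics}\label{sec:ode}

The replicator dynamics is
\begin{equation}\label{eq:rd}
\frac{dq_{n,i}}{dt}=q_{n,i}\big(f_{n,i}(q)-\bar f_n(q)\big).
\end{equation}
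Positive entries stay positive. Setting
\[
g_n^2=\sum_iq_{n,i}(f_{n,i}-\bar f_n)^2,\qquad g_n\ge0,
\]
we have $dF/dt=\sum_ng_n^2$. Hence $\Lambda(q(t))$ is nonincreasing, and we write $\Lambda_\infty$ for its limit.

\begin{theorem}\label{thm:main}
Let $q(0)$ have positive entries, and let $z=Z(q(0))$. Then, for all $t>0$,
\begin{equation}\label{eq:main}
\Lambda(q(t))\le h(z)+\frac z{e^t-1}.
\end{equation}
In particular, from the barycenter,
\[
\Lambda(q(t))\le\log\kappa_k+\frac{\log k}{e^t-1}
\qquad\text{and}\qquad e^{\Lambda_\infty}\le k\,e^{1-1/k}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:rd}, the derivative of $Z(q(t))$ is the left-hand side of \eqref{eq:key}. Put $\theta=h'(z)\ge1$ and $Y(t)=Z(q(t))-z$. For $\tau\le t$, concavity of $h$ and monotonicity of the loss give
\[
Y'(\tau)\le\theta Y(\tau)+h(z)-\Lambda(q(t)).
\]
Since $Y(0)=0$ and $Y\ge-z$, integration yields
\[
-z\le Y(t)\le\big(h(z)-\Lambda(q(t))\big)\int_0^te^{\theta\tau}d\tau .
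\]
The integral is at least $e^t-1$, and \eqref{eq:main} follows.
\end{proof}

The rate in \eqref{eq:main} depends neither on the network nor on the initial welfare. The proof also allows $k$ to be replaced by the geometric mean of the numbers $|\I_n|$. For random initial points we obtain a bound on the average price of anarchy.

\begin{corollary}
If each $q_n(0)$ is uniformly distributed on its simplex, then $\E[\Lambda_\infty]\le\log(5k)$.
\end{corollary}

\begin{proof}
For the uniform law on a simplex with $j\le k$ vertices, $\E[-\log q_{n,i}]=\sum_{l<j}1/l\le\log k+0.58$. Use $h(z)\le z+1$ and $e^{1.58}<5$.
\end{proof}

\begin{remark}
Exact proportional fairness is not essential. Suppose that the throughputs are given functions, that $W=\sum_n\log u_n$, that \eqref{eq:kelly} holds with $AN$ on the right, and that each $\log u_n-r_n$ stays in an interval of length $b$. The same proofs apply with $h(z)=\log A+z+b(1-e^{-z})$, and give the factor $A\,k\,e^{b(1-1/k)}$.
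\end{remark}

\begin{remark}
The method applies to other potential games. Take two players with $k$ choices each and a nonnegative potential of maximum $F^*$, and let $p$ be an optimal pure profile. Let $x$ and $x'$ be the probabilities of its two actions, and $F_\infty$ the limit of the potential. Then
\[
dZ/dt\le F-F^*(x+x')/2\le F_\infty-F^*e^{-Z}.
\]
If the right-hand side were negative at time $0$, then $Z$ would tend to $-\infty$. So the barycenter leads to $F_\infty\ge F^*/k$, whereas the potential at the barycenter can be as low as $F^*/k^2$.
\end{remark}

\subsection{The constant is exact}\label{sec:sharp}

The next theorem compares with a single allocation, without multi-homing. It applies to every continuous dynamics that never lowers the potential, so that none of them has a better guarantee than \eqref{eq:rd}.

\begin{theorem}\label{thm:sharp}
For every $k\ge2$ and $\delta>0$, there are a network of $k$ cells and an allocation $o$ with the following property. Along every continuous path $q(t)$ that starts at the barycenter and on which $F$ is nondecreasing,
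\[
\frac{W(o)-F(q(t))}N\ge\log\kappa_k-\delta\qquad\text{for all }t.
\]
\end{theorem}

\begin{proof}
There are $k$ classes of $M$ users, and every user can choose every cell. In cell $i$, call the users of class $i$ \emph{residents} and the others \emph{guests}. Fix $P>1$, and set $\rho=1-1/P$, $a_0=1/k$ and $b_0=1-1/k$. The region of a cell is the convex hull of two sets of nonnegative vectors:
\begin{align*}
\C'&:\quad \sum_{\text{residents}}x_n\le e^\rho a_0M\quad\text{and}\quad\sum_{\text{guests}}x_n^P\le b_0M,\\
\C''&:\quad x_n\le\rho ke^\rho\text{ for residents}\quad\text{and}\quad x_n=0\text{ for guests}.
\end{align*}
The allocation $o$ that puts each class $i$ in cell $i$ satisfies $W(o)/N\ge\log(\rho ke^\rho)$.

Suppose that a cell holds $aM$ residents and $bM$ guests, with $a,b>0$. The proportionally fair point of $\C'$ gives $e^\rho a_0/a$ to each resident and $(b_0/b)^{1/P}$ to each guest. It satisfies the first-order condition on $\C''$ as soon as
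\begin{equation}\label{eq:mode}
\rho k^2a^2\le a+b ,
\end{equation}
and it is then proportionally fair on the whole region. In that case the welfare of the cell is $M\psi(a,b)$, where
\[
\psi(a,b)=a\Big(\rho+\log\frac{a_0}a\Big)+\frac bP\log\frac{b_0}b .
\]
Condition \eqref{eq:mode} holds strictly at $(a_0,b_0)$. The function $\psi$ is strictly concave, and both of its partial derivatives equal $-1/P$ at that point.

The load vector $v=(a_i,b_i)_{i\le k}$ always has coordinate sum $k$. On this hyperplane, $\Psi(v)=\sum_i\psi(a_i,b_i)$ therefore has a unique maximum, of value $\rho$, at the point $v_0$ where every cell has load $(a_0,b_0)$. Choose $\zeta>0$, independent of $M$, such that all loads are positive and satisfy \eqref{eq:mode} when $\|v-v_0\|\le2\zeta$.

Let $v(q)$ be the expected load vector. It equals $v_0$ at the barycenter. Each coordinate of the random load has variance at most $k/M$. Moreover $|W(s)|=O(M\log M)$ for all $s$, because throughputs lie between $1/N$ and $O(M)$. Chebyshev's inequality shows that, as $M\to\infty$,
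\[
F(q)/M-\Psi(v(q))\to0\qquad\text{uniformly on }\{q:\|v(q)-v_0\|\le\zeta\}.
\]
For large $M$, the potential at any $q$ with $\|v(q)-v_0\|=\zeta$ is thus smaller than at the barycenter. The path cannot reach such a point, and so $F(q(t))/N\le\rho/k+o(1)$ for all $t$. It follows that
\[
\frac{W(o)-F(q(t))}N\ge\log(\rho k)+\rho\Big(1-\frac1k\Big)-o(1).
\]
Take $P$ large, and then $M$ large.
\end{proof}

\subsection{The stochastic algorithm}\label{sec:algo}

In the algorithm of \cite{ctg}, which is the linear reward-inaction scheme of \cite{spt}, all users draw $S_n$ from $q_n(t)$ and simultaneously update
\begin{equation}\label{eq:algo}
q_{n,i}(t+1)=q_{n,i}(t)+\epsilon\,R_n(S)\,\big(1_{S_n=i}-q_{n,i}(t)\big).
\end{equation}
Here $R_n$ is the repercussion utility plus a constant that makes it positive. A comparison with \eqref{eq:rd} on a finite time interval says nothing about the final allocation, because simultaneous updates could slowly lower the potential afterwards. We prevent this by the choice of the constant.

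Assume that each $r_n$ takes its values in an interval $[m_n,m_n+B]$ and depends on the choices of at most $D$ other users, where $B,D\ge1$. We use
\begin{equation}\label{eq:offset}
R_n=r_n-m_n+\epsilon^{-2/5}.
\end{equation}
Consider for instance a network of cells in which at most $L$ users can choose a given cell, and in which the rates that a user would get alone in her different cells are within a ratio $H$. By Lemma~\ref{lem:pf}, one can take $D=kL$ and $B=1+\log(LH)$.

\begin{theorem}\label{thm:algo}
Let $k\ge2$, $\delta>0$ and $T=\log_2(1+3\delta^{-1}\log k)$. There is $\epsilon_0>0$, depending only on $k,\delta,B,D$, such that for $\epsilon\le\epsilon_0$ the algorithm \eqref{eq:algo}--\eqref{eq:offset}, started at the barycenter, has the following properties.
\begin{enumerate}
\item Almost surely, $q(t)$ converges to a pure strategy $q(\infty)$, and each user changes her choice finitely many times.
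\item For every $t\ge T/\epsilon$, including $t=\infty$, we have $\E[\Lambda(q(t))]\le\log\kappa_k+\delta$.
\end{enumerate}
For fixed $k$ and $\delta$, one can take $1/\epsilon_0$ polynomial in $D$ and $e^B$.
\end{theorem}

\begin{proof}
Subtracting $m_n$ from $r_n$ changes neither $g_n$ nor \eqref{eq:key}, so we assume $0\le r_n\le B$. Put $c=\epsilon^{-2/5}$ and $\eta=\epsilon^{1/10}$, so that $\epsilon c^2=\eta^2$. We take $\epsilon$ small enough that
\begin{equation}\label{eq:small}
\begin{gathered}
c\ge B,\qquad 8\epsilon cD\le1,\qquad \epsilon c^3=\eta^{-2}\ge192DB^2,\\
\sigma:=\eta\big(1+4kBD+kBe^{(B+1)T}\big)\le\delta/3 .
\end{gathered}
\end{equation}
These conditions give the stated dependence of $\epsilon_0$. They imply $c\le R_n\le2c$, $\epsilon R_n\le1/4$ and $\eta\le1/2$.

Let $\E_t$ denote expectation given the past at time $t$, and write $q=q(t)$. Let $\xi_n$ be the vector $(1_{S_n=i}-q_{n,i})_i$, and let $V_n=1-\|q_n\|_2^2$. The vectors $\xi_n$ are conditionally independent and centered, with $\E_t\|\xi_n\|_2^2=V_n$ and $\E_t\|\xi_n\|_1=2V_n$.

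\medskip\noindent\emph{A submartingale.}
Extend $F$ by the formula $F(q)=\sum_sW(s)\prod_nq_{n,s_n}$. For a nonempty set $A$ of users, let $F_A$ be its value when $q_n$ is replaced by $\xi_n$ for each $n\in A$. Then $\E_tF_A=0$, and multilinearity gives
\[
\E_tF(q(t+1))-F(q)=\sum_{A\ne\emptyset}\epsilon^{|A|}\,\E_t\Big[\Big(\prod_{n\in A}R_n-c^{|A|}\Big)F_A\Big].
\]
The term $A=\{n\}$ equals $\epsilon g_n^2$.

Now let $|A|=j+1\ge2$, and fix $n\in A$. As the entries of $\xi_n$ sum to zero, $W$ can be replaced by $r_n$ in $F_A$. Hence $|F_A|\le B2^j\|\xi_n\|_1$, and $F_A=0$ unless $r_n$ depends on all the other members of $A$. For given $n$ and $j$, this leaves at most $D^j/j!$ sets. The factor in parentheses has absolute value at most $(j+1)B(2c)^j$. With $x=4\epsilon cD\le1/2$, these sets contribute in absolute value at most
\[
2\epsilon B^2V_n\sum_{j\ge1}\frac{(j+1)x^j}{j!}\le6\epsilon B^2xV_n=24\epsilon^2cDB^2V_n\le\frac{\epsilon\eta^4}8V_n .
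\]

Next, by the Cauchy--Schwarz inequality,
\[
\Big|\sum_iq_{n,i}^2(f_{n,i}-\bar f_n)\Big|=\Big|\sum_iq_{n,i}(1-q_{n,i})(f_{n,i}-\bar f_n)\Big|\le g_n\sqrt{V_n}.
\]
Since $R_n\ge c$, it follows that
\[
\E_t\|q_n(t+1)\|_2^2-\|q_n\|_2^2\ge-2\epsilon g_n\sqrt{V_n}+\epsilon\eta^2V_n .
\]
Thus $\Phi(q)=F(q)+\frac{\eta^2}2\sum_n\|q_n\|_2^2$ satisfies
\begin{equation}\label{eq:sub}
\E_t\Phi(q(t+1))-\Phi(q)\ge\epsilon\sum_n\Big(g_n^2-\eta^2g_n\sqrt{V_n}+\frac{3\eta^4}8V_n\Big)\ge\frac{\epsilon\eta^4}8\sum_nV_n .
\end{equation}

\medskip\noindent\emph{Convergence.}
As $\Phi$ is bounded, \eqref{eq:sub} gives $\sum_t\E V_n(t)<\infty$. So $q_n(t)$ approaches the set of vertices almost surely. No entry moves by more than $1/4$ in one step, so it converges to a single vertex. The conditional probability that $S_n$ differs from a given most likely choice is at most $V_n$, and the Borel--Cantelli lemma completes the proof of the first assertion. Inequality \eqref{eq:sub} also gives
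\begin{equation}\label{eq:later}
\E\Lambda(q(t'))\le\E\Lambda(q(t))+\eta^2/2\qquad\text{for }t\le t'\le\infty .
\end{equation}

\medskip\noindent\emph{Small probabilities.}
In one step, $q_{n,i}+\eta$ is multiplied by $1+w$, where $w=\epsilon R_n\xi_{n,i}/(q_{n,i}+\eta)$. We have $w\ge-1/2$ and
\[
\E_tw=\frac{\epsilon\,q_{n,i}}{q_{n,i}+\eta}(f_{n,i}-\bar f_n),\qquad
\E_tw^2\le\frac{4\epsilon^2c^2q_{n,i}}{(q_{n,i}+\eta)^2}\le\epsilon\eta .
\]
From $1/(1+w)\le1-w+2w^2$ we get $\E_t[1/(1+w)]\le1+\epsilon(B+1)$. Hence
\begin{equation}\label{eq:inverse}
\E\Big[\frac1{q_{n,i}(t)+\eta}\Big]\le k\,e^{(B+1)T}\qquad\text{for }t\le T/\epsilon .
\end{equation}
From $-\log(1+w)\le-w+w^2$ we get
\begin{equation}\label{eq:logstep}
\E_t[-\log(1+w)]\le\epsilon\Big(\bar f_n-f_{n,i}+\frac{B\eta}{q_{n,i}+\eta}+\eta\Big).
\end{equation}

\medskip\noindent\emph{The entropy argument.}
Let $\tilde q_{n,i}=(q_{n,i}+\eta)/(1+|\I_n|\eta)$. The total variation distance between $\tilde q_n$ and $q_n$ is at most $k\eta$. Replacing $q$ by $\tilde q$ therefore changes each $f_{n,i}$ by at most $kBD\eta$, and $\Lambda$ by at most $kB\eta$. Proposition~\ref{prop:key} at $\tilde q$ then gives
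\[
\frac1N\sum_n\langle q_n-p_n,f_n(q)\rangle\le h(Z(\tilde q))-\Lambda(q)+4kBD\eta .
\]
At the barycenter $\tilde q=q$. Let $z=Z(q(0))\le\log k$, $\theta=h'(z)$ and $Y_t=\E Z(\tilde q(t))-z$. Let $t_0=\lceil T/\epsilon\rceil$ and $\mu=\min_{t<t_0}\E\Lambda(q(t))$. Average \eqref{eq:logstep} with weights $p_{n,i}/N$, and use \eqref{eq:inverse} and the concavity of $h$. For $t<t_0$, this yields
\[
Y_{t+1}\le(1+\epsilon\theta)Y_t+\epsilon\big(h(z)+\sigma-\mu\big).
\]
We have $Y_0=0$, $Y_{t_0}\ge-z$, and
\[
\epsilon\sum_{t<t_0}(1+\epsilon\theta)^t\ge(1+\epsilon)^{t_0}-1\ge2^T-1 .
\]
Therefore $\mu\le h(z)+\sigma+z/(2^T-1)\le\log\kappa_k+2\delta/3$. Since $\eta^2/2\le\sigma\le\delta/3$, the second assertion follows from \eqref{eq:later}.
\end{proof}

The theorem does not assert that $q(\infty)$ is a Nash equilibrium, and the guarantee does not need it. One may also stop after $\lceil T/\epsilon\rceil$ iterations and let each user keep the next cell she draws. The resulting pure allocation has the same bound on its expected loss.

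\section{Limits of the Guarantee}

We compare the constant $\kappa_k$ with what any efficient algorithm can achieve, and then turn to other fairness criteria.

\subsection{Comparison with centralized algorithms}

A central planner obtains the factor $k$ easily: she solves \eqref{eq:opt} and assigns each user to the choice that carries most of her traffic. A theorem of Bansal and Khot~\cite{bk} implies that this cannot be improved. It assumes the Unique Games Conjecture, a proof of which appears in the preprint~\cite{ug}. It states that, for every $k\ge2$ and $\eta>0$, it is NP-hard to distinguish between the following two kinds of $k$-uniform hypergraphs on $N$ vertices.
\begin{itemize}
\item[(a)] There are disjoint sets $U_1,\dots,U_k$ that cover all but $\eta N$ vertices, each meeting every hyperedge in at most one vertex.
\item[(b)] Every set of more than $\eta N$ vertices contains a hyperedge.
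\end{itemize}

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture, and let $k\ge2$. It is NP-hard to approximate the best geometric mean throughput of an allocation within any constant factor smaller than $k$. This holds already for $k$ identical cells given by explicit linear inequalities.
\end{theorem}

\begin{proof}
The users are the vertices. Each cell has the region
\[
\Big\{x\in[0,1]^N:\ \sum_{n\in E}x_n\le1\text{ for every hyperedge }E\Big\}.
\]
In case (a), put $U_i$ in cell $i$ and the remaining users in cell $1$. A cell can serve $U_i$ at rate $1$ for a fraction $1-\eta$ of the time, and everyone at rate $1/k$ for the rest. The geometric mean is thus at least $(1-\eta)(\eta/k)^\eta$.

In case (b), take any allocation. In each cell, all users but at most $\eta N$ can be split into disjoint hyperedges. On a hyperedge the product of the rates is at most $k^{-k}$, and no rate exceeds $1$. The geometric mean is thus at most $k^{-(1-k\eta)}$. The ratio of the two bounds tends to $k$ as $\eta\to0$.
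\end{proof}

The replicator dynamics is therefore within a factor $e$ of this threshold. The extra factor comes from the externalities in \eqref{eq:ext}, and a change of utilities during a short initial phase removes it.

\begin{proposition}
Let $\tau$ be a common random time, exponential with mean $1$. Run \eqref{eq:rd} from the barycenter with the utilities $\log u_n$ until time $\tau$, and with the repercussion utilities afterwards. Then $\E[\Lambda_\infty]\le\log k$.
\end{proposition}

\begin{proof}
Along the trajectory for the utilities $\log u_n$, inequality \eqref{eq:keylog} reads $dZ/dt\le Z-\Lambda$. Multiplying by $e^{-t}$ and integrating gives
\[
\E\Lambda(q(\tau))=\int_0^\infty e^{-t}\Lambda(q(t))\,dt\le Z(q(0))\le\log k .
\]
The loss does not increase after $\tau$.
\end{proof}

\subsection{Other fairness criteria}

For $\alpha\ge0$ with $\alpha\ne1$, let $G(x)=x^{1-\alpha}/(1-\alpha)$ be the $\alpha$-fair utility~\cite{mw}. Replace the logarithm by $G$ in \eqref{eq:W}, and define $u_n$, $r_n$ and $F$ accordingly. The analogue of the geometric mean throughput is $G^{-1}(F/N)$. We compare its limit along \eqref{eq:rd}, started at the barycenter, with its value at the best allocation.

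\begin{theorem}\label{thm:alpha}
For $0\le\alpha<1$, the dynamics loses at most a factor $k^{1/(1-\alpha)}$. For every $\alpha>1$, the factor is unbounded, even on networks of cells with at most two choices per user.
\end{theorem}

\begin{proof}
Let $\alpha<1$, so that $G\ge0$, and let $o$ be an optimal allocation. The scheduler can always give the rate $u_n(o)$ to the users with $S_n=o_n$, and nothing to the others. The potential at the barycenter is thus at least $W(o)/k$, which proves the first claim.

Let $\alpha>1$ and $\gamma=\alpha-1$. For $u_m=u_m(s)$, the first-order condition is $\sum_mG'(u_m)(y_{m,s_m}-u_m)\le0$ for $y\in\C$. With the concavity of $G$, it gives
\[
0\le\sum_{m\ne n}\big(G(u_m(s_{-n}))-G(u_m)\big)\le u_nG'(u_n),
\]
that is,
\begin{equation}\label{eq:alphaext}
\alpha\,G(u_n)\le r_n\le G(u_n).
\end{equation}

We use one shared cell with two groups of users, and the region
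\[
\max_{n\text{ in group }1}x_n+\max_{n\text{ in group }2}x_n\le1 .
\]
If $a\ge1$ and $b\ge1$ members of these groups are present, the first group gets the rate $a^{1/\alpha}/(a^{1/\alpha}+b^{1/\alpha})\le(a/b)^{1/\alpha}$, and the second gets the rest. Group $1$ has $M$ users, each with a private cell whose rate $\rho$ satisfies $\rho^{-\gamma}=M^{\gamma/\alpha}/4$. Group $2$ has $M$ users without any other choice, and $K$ \emph{visitors}, each with a private cell of rate $K^{1/\gamma}$.

As $b\ge M\ge a$, group $2$ always gets a rate at least $1/2$ in the shared cell. By \eqref{eq:alphaext}, the utilities of the visitors are bounded in terms of $\alpha$ alone. During the time interval $[0,1]$, each visitor therefore chooses the shared cell with a probability bounded below independently of $K$. On that interval, the expected utility of the shared cell for a user of group $1$ is at most $-\E[(b/M)^{\gamma/\alpha}]/\gamma$, which tends uniformly to $-\infty$ as $K\to\infty$.

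By symmetry, all users of group $1$ choose the shared cell with the same probability $x(t)$. For $K$ large, we get $x(1)<1/(2M)$. Whenever $x\le1/(2M)$, a user of group $1$ who enters the shared cell is the only one of her group with probability at least $1/2$. Her expected utility there is then at most $-M^{\gamma/\alpha}/(2\gamma)$, which is less than $G(\rho)$. Hence $x(t)\to0$, and since $G<0$ the limit of the potential is at most
\[
M\,G(\rho)=-M^{1+\gamma/\alpha}/(4\gamma).
\]
Sending the visitors to their private cells and all other users to the shared cell gives the welfare $-(2^{\gamma+1}M+1)/\gamma$. The factor lost is thus at least of order $M^{1/\alpha}$, and $M$ is arbitrary.
\end{proof}

\section{Conclusion and Future Works}

The barycenter need not lie in the basin of the global optimum. Under proportionally fair scheduling on a convex region, however, the replicator dynamics started there loses at most the factor $k\,e^{1-1/k}$, and this is exact. The dynamics thus avoids equilibria that are worse by a factor proportional to the number of users.

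Three questions remain open. We do not know the exact constant for uniformly random initial points, nor the exact constant for $\alpha<1$. We also do not know whether the step size in Theorem~\ref{thm:algo}, whose present bound is far too small for practice, can be taken inversely polynomial in $B$ rather than in $e^B$.

\end{document}
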